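# Minimax Regret for Solving Games with Estimated Regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a learner must suffer in an extensive-form game when it knows its cumulative counterfactual regrets only to within $\epsilon$. The published guarantees for regression CFR grow linearly with the number of information sets. Under the same hypothesis, we show that the minimax regret over $T$ steps, for large $T$, is
$$\Theta\Big(\sqrt{T\ln V\,(1+\epsilon\sqrt S)}\Big)$$
in the worst case over trees with $V$ pure strategies and rank $S$. The rank is at most the depth of the tree and at most logarithmic in its size.

A second algorithm attains this rate at every horizon with a single regressor and no table, by slightly altering the regression targets. We also prove that no link function applied to the ordinary regret estimates attains it.

## Introduction

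Counterfactual regret minimization (CFR) solves a sequential game by recording a regret for each action at each information set (Zinkevich et al. 2008). In games such as poker, this table does not fit in memory. Waugh et al. (2015) replaced it with a regressor and proved that the resulting algorithm, regression CFR (RCFR), has small regret whenever the regressor is accurate.

Their theorem was refined by Morrill (2016), extended to sampled neural regressors by Brown et al. (2019), and sharpened and carried to other policy parameterizations by D'Orazio et al. (2020). These bounds pay separately for every information set, so they are weakest in the games that most need a regressor. With exact regrets, much more is known. A player with $V$ pure strategies can guarantee regret $O(\sqrt{T\ln V})$ (Farina et al. 2022; Bai et al. 2022; Fan, Kroer, and Farina 2024), and this is optimal on every tree (Soleymani et al. 2026).

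Take a player who makes $H$ binary choices in a row, with regression error $\epsilon\ge1$. The RCFR theorem gives regret of order $2^H\sqrt{T\epsilon}$. A regressor with this error can lag $\epsilon$ steps behind the truth, so one might guess that the right answer is the rate for delayed feedback, $\sqrt{HT\epsilon}$. The right answer is $H^{3/4}\sqrt{T\epsilon}$.

In this paper, we prove the general form of that statement. In the table, $\mathcal I$ is the player's collection of information sets, $N$ the largest number of actions, $H$ the depth, and $S\le\min\{H,\log_2(|\mathcal I|+1)\}$ the rank defined below. The last two rows are tight in the worst case over trees, for large $T$.

| Learner | Regret |
|---|---|
| RCFR, published bound | $O\big(\lvert\mathcal I\rvert\sqrt{T(N+\sqrt N\epsilon)}\big)$ |
| Best link function (Theorem 4) | $\Theta\big(\sqrt{TH\ln V\,(1+\epsilon)}\big)$ |
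| Best learner (Theorems 1–3) | $\Theta\big(\sqrt{T\ln V\,(1+\epsilon\sqrt S)}\big)$ |

## Extensive-form Games

Fix one player in a finite game with perfect recall and payoffs in $[0,1]$. We delete forced moves, so each $I\in\mathcal I$ has at least two actions, and we assume $\mathcal I$ is nonempty. A **sequence** $x$ is either the empty sequence $\emptyset$ or a pair $Ia$ of an information set and an action. Let $C(x)$ contain the information sets at which the player's most recent sequence is $x$. For a function $z$ on information sets, write
$$z[x]=\sum_{J\in C(x)}z(J).$$

A **policy** $\sigma$ gives a distribution $\sigma(\cdot|I)$ at each $I$. Its **reach**, $q^\sigma(I)$ or $q^\sigma(x)$, is the product of the player's own action probabilities leading there. Since $\sum_a q^\sigma(Ia)=q^\sigma(I)$ and $q^\sigma(J)=q^\sigma(x)$ for $J\in C(x)$, every $z$ satisfies
$$\sum_{Ia}q^\sigma(Ia)\big(z(I)-z[Ia]\big)=z[\emptyset].\tag{1}$$

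We count **pure strategies** by $V(x)=\prod_{J\in C(x)}V(J)$ and $V(I)=\sum_aV(Ia)$, and put $V=V(\emptyset)$. The **prior** is the policy $p(a|I)=V(Ia)/V(I)$. Taking $z(I)=\ln V(I)$ in (1) gives
$$\sum_{Ia}q^\sigma(Ia)\ln\frac1{p(a|I)}=\ln V.\tag{2}$$

The **depth** $H$ is the largest number of decisions on a path of the player's tree. Let $K=\max_\sigma\sum_Iq^\sigma(I)$. Then $H\le K\le|\mathcal I|$ and $\ln V\le|\mathcal I|\ln N$.

Now mark one action at each information set, and find the largest number of unmarked actions on a path. The **rank** $S$ is the minimum of this number over markings. It is the Strahler number of the player's choices, and it extends the decision-tree rank of Ehrenfeucht and Haussler (1989). Clearly $S\le H$. If we mark the action with the most information sets beneath it, each unmarked action at least halves one plus the number of information sets remaining. Hence $S\le\log_2(|\mathcal I|+1)$.

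## Counterfactual Regret Minimization

On step $t$ the player chooses $\sigma^t$ and the opponent chooses an arbitrary strategy, possibly depending on $\sigma^t$. Let $y^t(I)\le1$ be the probability of visiting $I$ when the player tries to. Let $w^t(x)$ be the total payoff of the terminal histories whose last own sequence is $x$, weighted by the opponent's and chance's probabilities. The expected payoff of a policy is $u^t(\sigma)=\sum_xq^\sigma(x)w^t(x)$.

The **counterfactual values** and **immediate regrets** are
$$v^t(x)=w^t(x)+v^t[x],\qquad v^t(I)=\sum_a\sigma^t(a|I)\,v^t(Ia),\qquad r^t(Ia)=v^t(Ia)-v^t(I).$$
Note that $0\le v^t(Ia)\le y^t(I)$, so $|r^t|\le1$. The **cumulative regret** is $R^t=\sum_{k\le t}r^k$. By (1), the **external regret** is
$$\mathrm{Reg}^T=\max_s\sum_{t=1}^T\big(u^t(s)-u^t(\sigma^t)\big)=\max_s\sum_{Ia}q^s(Ia)R^T(Ia),\tag{3}$$
where $s$ ranges over pure strategies. In two-player zero-sum self-play, the average strategies form a $(\mathrm{Reg}_1^T+\mathrm{Reg}_2^T)/T$-Nash equilibrium.

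**Definition 1.** *Estimates $\tilde R^t$ are **$\epsilon$-accurate** if $|\tilde R^t(Ia)-R^t(Ia)|\le\epsilon$ for all $Ia$ and $t\le T$. A learner is **estimate-driven** if $\sigma^t$ is a function of $\tilde R^1,\dots,\tilde R^{t-1}$. The function may depend on the tree, $T$ and $\epsilon$. We set $\tilde R^0=0$.*

RCFR is the estimate-driven learner that normalizes the positive part of $\tilde R^{t-1}$ at each information set. Theorem 5 of Waugh et al. (2015) assumes **Euclidean accuracy**, $\|\tilde R^t(I\cdot)-R^t(I\cdot)\|_2\le\epsilon$ at every $I$, which implies $\epsilon$-accuracy. In the sharpened form of D'Orazio et al. (2020, Corollary 3.4), its conclusion is the first row of our table.

## Filtered Regression CFR

Our upper bounds rest on one property of bounded payoffs. Call $\mu$ a **$\kappa$-tilt** of a distribution $\sigma$ if $\mu(a)\propto\sigma(a)e^{\theta(a)}$ with $|\theta|\le\kappa$. For policies, we require this at every information set.

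**Lemma 1.** *Fix the opponent's strategy, and let $r$ be the immediate regrets of a policy $\sigma$. Then*
$$\sum_{Ia}q^\sigma(Ia)\,r(Ia)^2\le\frac14,\qquad\sum_{Ia}q^\sigma(Ia)\,|r(Ia)|\le\sqrt S,$$
*and every $\kappa$-tilt $\mu$ of $\sigma$ has $u(\mu)-u(\sigma)\le\kappa\sqrt S$.*

All proofs are in the appendix.

The lemma weights information sets by the learner's reach, whereas (3) weights them by the comparator's. Algorithm 1 converts one into the other. It first filters the estimates, moving only as far as each new estimate forces it to. It then computes a charge $\chi^t(I)$ that bounds what the policy change at $I$ can cost, and passes the charges up the tree as bonuses.

> **Algorithm 1** Filtered RCFR
>
> Set $F^0=0$ and $\sigma^1=p$. For $t=1,\dots,T$:
>
> 1. Play $\sigma^t$ and receive $\tilde R^t$.
> 2. Let $F^t(Ia)$ be the point of $[\tilde R^t(Ia)-\epsilon,\tilde R^t(Ia)+\epsilon]$ nearest to $F^{t-1}(Ia)$. Put $f^t=F^t-F^{t-1}$.
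> 3. At each $I$, children first, set
> $$\sigma^{t+1}(a|I)\propto\sigma^t(a|I)\exp\big(\eta(f^t(Ia)+c^t[Ia])\big),$$
> $$\chi^t(I)=\sum_a\big|\sigma^{t+1}(a|I)-\sigma^t(a|I)\big|\,\big(|f^t(Ia)|+2\epsilon\big),$$
> $$c^t(I)=\chi^t(I)+\sum_a\sigma^{t+1}(a|I)\,c^t[Ia].$$

**Theorem 1.** *Let $1/\eta=16(1+4\epsilon)K+\sqrt{T(1+32\epsilon\sqrt S)/\ln V}$. If the estimates are $\epsilon$-accurate, then Algorithm 1 has*
$$\mathrm{Reg}^T\le2\sqrt{T\ln V\,(1+32\epsilon\sqrt S)}+18(1+4\epsilon)K\ln V.$$

The second term does not grow with $T$. It is at most a constant times the first once $T\ge(1+\epsilon)K^2\ln V$. Up to logarithms, the first term replaces $|\mathcal I|$ by at most $\sqrt{|\mathcal I|}$, and on deep trees it can be exponentially smaller. Whenever the published bound is below the trivial value $T$, the whole right-hand side is at most a constant times that bound.

## Soft Regression CFR

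Algorithm 1 shows what the hypothesis of the RCFR theorem makes possible, but it stores a table and so saves no memory. Algorithm 2 instead folds the bonuses into the regressor's training data. As in RCFR, its policy at $I$ is read from the current regressor at $I$. The regressor now estimates $G^t=\sum_{k\le t}g^k$ for targets $g^t$ close to $r^t$.

> **Algorithm 2** Soft RCFR
>
> For $t=1,2,\dots$:
>
> 1. Obtain an estimate $\tilde G^{t-1}$ and a bound $\epsilon_t\ge\|\tilde G^{t-1}-G^{t-1}\|_\infty$.
> 2. Play $\sigma^t(a|I)\propto p(a|I)\exp(\eta_t\tilde G^{t-1}(Ia))$.
> 3. Children first, compute $\hat v^t(x)=w^t(x)+\hat v^t[x]$ and
> $$\hat v^t(I)=\max_\mu\frac1{\eta_t}\ln\sum_a\mu(a)\,e^{\eta_t\hat v^t(Ia)},$$
> where $\mu$ ranges over the $\eta_t\epsilon_t$-tilts of $\sigma^t(\cdot|I)$.
> 4. Give the regressor the targets $g^t(Ia)=\hat v^t(Ia)-\hat v^t(I)$.

Step 3 maximizes a ratio of linear functions over a box. An optimal tilt raises the actions above some value threshold and lowers the rest. One iteration therefore takes one traversal of the game and one sort per information set.

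**Theorem 2.** *Let $\gamma_t=\frac18+\epsilon_t\sqrt S$. For any positive nonincreasing rates $\eta_t$, Algorithm 2 has $|g^t-r^t|\le\eta_t\gamma_t$ and*
$$\mathrm{Reg}^T\le\frac{\ln V}{\eta_T}+\sum_{t=1}^T\eta_t\gamma_t.$$
*In particular, $\eta_t=\sqrt{\ln V/(2\sum_{k\le t}\gamma_k)}$ gives, for every $T$,*
$$\mathrm{Reg}^T\le\sqrt{\Big(T+8\sqrt S\sum_{t=1}^T\epsilon_t\Big)\ln V}.$$

Neither $T$ nor the future errors need be known. If the *average* targets are fitted to within $\bar\epsilon$, so that $\epsilon_t=(t-1)\bar\epsilon$, the limiting average regret is at most $2S^{1/4}\sqrt{\bar\epsilon\ln V}$. The published guarantee for RCFR, with average regrets fitted to Euclidean error $\bar\epsilon$, is of order $|\mathcal I|N^{1/4}\sqrt{\bar\epsilon}$.

### Relationship to Earlier Methods

With no error and a constant rate, Algorithm 2 is the log-partition recursion for mirror descent with dilated entropy, which equals Hedge over pure strategies (Farina et al. 2022; Bai et al. 2022). Maximizing over an uncertainty set inside a backup is familiar from extended value iteration (Jaksch, Ortner, and Auer 2010). Luo, Wei, and Lee (2021) use propagated bonuses to move a cost from the comparator's distribution to the learner's. The filter in Algorithm 1 is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii 1989). Lemma 1 is a total-variance argument, akin to those of O'Donnell and Servedio (2007) and Azar, Munos, and Kappen (2013). Our contribution is to combine these tools to control adversarial regression error, and to show that the resulting rate is optimal.

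## Lower Bounds

Let $\Gamma_{W,H}$ be the following game. The opponent announces one of $W$ complete binary trees of depth $H$ and secretly labels its leaves with payoffs in $\{0,1\}$. The player then walks from the root to a leaf. Here $S=H$ and $V=2^{WH}$. Every tree has $V\ge2^S$, as one sees by marking the action with the largest $V(Ia)$. These games therefore cover all feasible pairs $(S,\ln V)$, up to a factor of two in $\ln V$.

**Theorem 3.** *Let $\epsilon\ge0$ and $T\ge4WH(1+\epsilon\sqrt H)$. For every estimate-driven learner in $\Gamma_{W,H}$, there are opponent strategies and estimates of Euclidean accuracy $\epsilon$ such that*
$$\mathrm{Reg}^T\ge\frac1{400}\sqrt{TWH\,(1+\epsilon\sqrt H)}.$$
*The same holds if the estimates track the sums of targets $g^t$ that the learner computes from the play through step $t$, provided $|g^t-r^t|\le1/\sqrt H$.*

Theorems 1 and 3 give the minimax rate in the abstract, under either notion of accuracy. The last sentence of Theorem 3 also covers Algorithm 2. With $\gamma_t=\gamma$ and the constant rate $\sqrt{\ln V/(T\gamma)}$, its regret is at most $2\sqrt{T\gamma\ln V}$, and its targets qualify once $T\ge H\gamma\ln V$.

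The adversary spreads a payoff of constant size over $H$ levels as a martingale. Each immediate regret is then only $O(1/\sqrt H)$, so an accurate regressor can lag by order $\epsilon\sqrt H$ steps. Holding the adversary's randomness fixed during a lag is the standard device for delayed feedback (Weinberger and Ordentlich 2002).

For an arbitrary tree we use the theorem of Soleymani et al. (2026): there is a universal $c_0>0$ such that, on every tree and for all sufficiently large $n$, an adversary choosing observations and terminal payoffs can force regret $c_0\sqrt{n\ln V}$ in $n$ steps of exact feedback.

**Corollary 1.** *On every tree and for all large $T$, such an adversary can force regret $\Omega(\sqrt{T\ln V\,(1+\epsilon)})$ on any estimate-driven learner, using $\epsilon$-accurate estimates. Thus Theorem 1 is optimal on each tree to within a factor $O(S^{1/4})$.*

### Relationship to Link Functions

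A **link learner** plays $\sigma^t(\cdot|I)=\phi_I(\tilde R^{t-1}(I\cdot))$ for arbitrary maps $\phi_I$, which may depend on the tree, $T$ and $\epsilon$. RCFR and the $f$-RCFR algorithms of D'Orazio et al. (2020) have this form. Such learners cannot reach the minimax rate.

**Theorem 4.** *(a) With $\epsilon$-accurate estimates and $\eta=\sqrt{8\ln V/(TH(1+4\epsilon))}$, the link $\sigma^t(a|I)\propto p(a|I)e^{\eta\tilde R^{t-1}(Ia)}$ has*
$$\mathrm{Reg}^T\le\sqrt{TH\ln V\,(1+4\epsilon)/2}.$$
*(b) If $T\ge WH^2(1+\epsilon)$, then every link learner in $\Gamma_{W,H}$ can be forced, with estimates of Euclidean accuracy $\epsilon$, to have*
$$\mathrm{Reg}^T\ge\frac H{256}\sqrt{TW(1+\epsilon)}.$$

Part (a) adds estimation error to the reach-weighted analysis of CFR by Zhou et al. (2020). Part (b) shows that its depth factor is necessary.

## Future Work

Algorithm 1 keeps the ordinary targets but needs a table, while Algorithm 2 needs no table but changes the targets. Theorem 4 shows that a link function cannot avoid both concessions. We do not know whether a memoryless rule that consults the regressor at *other* information sets can.

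Second, both algorithms use an upper bound on the regression error, which regret-matching does not need. Third, a gap of $S^{1/4}$ remains on individual trees. Finally, our lower bounds concern arbitrary opponents and learners that see payoffs only through the regressor. Self-play, or side information, may allow better rates.

# Appendix

We join a distribution $\sigma$ to a $\kappa$-tilt of it by the path $\sigma_\lambda\propto\sigma e^{\lambda\theta}$, $\lambda\in[0,1]$. Writing $\mathbb E_\lambda$ for the mean under $\sigma_\lambda$,
$$\frac d{d\lambda}\sigma_\lambda(a)=\sigma_\lambda(a)\big(\theta(a)-\mathbb E_\lambda\theta\big).\tag{4}$$
The standard deviation of $\theta$ is at most $\kappa$, so $\|\sigma_1-\sigma_0\|_1\le\kappa$. Any two points of the path agree entrywise to within a factor $e^{2\kappa}$.

### Proof of Lemma 1

Play the game once with $\sigma$, and let $U\in[0,1]$ be the payoff. Given a function $\theta$ on sequences, let $\bar\theta(I)$ and $\mathrm{Var}_I\theta$ be its mean and variance under $\sigma(\cdot|I)$. Let $Z$ be the sum of $\theta(Ia)-\bar\theta(I)$ over the sequences played.

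The summands are martingale differences, so $\mathbb EZ=0$ and $\mathbb EZ^2=\sum_Iq^\sigma(I)y(I)\mathrm{Var}_I\theta$. Also $\mathbb E[U\mathbf 1\{Ia\text{ is played}\}]=q^\sigma(Ia)v(Ia)$. Hence
$$\sum_{Ia}q^\sigma(Ia)\theta(Ia)r(Ia)=\mathbb E[UZ]=\mathbb E[(U-\tfrac12)Z]\le\frac12\Big(\sum_Iq^\sigma(I)y(I)\mathrm{Var}_I\theta\Big)^{1/2}.\tag{5}$$

Taking $\theta=r$ and using $y\le1$ gives the first claim.

For the second, take $\theta=\operatorname{sign}r$ and an optimal marking. Then $\mathrm{Var}_I\theta$ is at most four times the probability of an unmarked action at $I$. The sum on the right of (5) is thus at most four times the expected number of unmarked actions played, hence at most $4S$.

For the third, follow the path $\sigma_\lambda$ at all information sets at once. By (4), the derivative of $u(\sigma_\lambda)$ is $\mathbb E[UZ]$ computed under $\sigma_\lambda$. By the identity in (5) and the second claim, this is at most $\kappa\sqrt S$. $\square$

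### Proof of Theorem 1

Write $q^t=q^{\sigma^t}$, $D=1+4\epsilon$ and $X=\sum_tc^t[\emptyset]$. Note that $\eta\le1/(16DK)$.

*The filter.* Let $b^t=F^t-R^t$, so that $b^0=0$ and $f^t=r^t+b^t-b^{t-1}$. Both $F^t$ and $R^t$ lie in the interval of step 2, so $|b^t|\le2\epsilon$. Moreover, $F^t$ lies between $F^{t-1}$ and $R^t$. Entrywise, therefore,
$$|f^t|+|b^t|=|R^t-F^{t-1}|\le|r^t|+|b^{t-1}|.\tag{6}$$
In particular $|f^t|\le|r^t|+2\epsilon$. Multiplying by $|f^t|$ and using $2|f^t||r^t|\le(f^t)^2+(r^t)^2$ gives the second of the two bounds
$$|f^t|+2\epsilon\le D,\qquad(f^t)^2\le(r^t)^2+4\epsilon|f^t|.\tag{7}$$

*The charges bound the regret.* Fix $I$ and suppress it. Put $d^t(a)=f^t(Ia)+c^t[Ia]$. If $Z_t$ is the normalizer of the update, then $\eta d^t(a)=\ln(\sigma^{t+1}(a)/\sigma^t(a))+\ln Z_t$. Relative entropy is nonnegative, so $\eta\langle\sigma^{t+1},d^t\rangle\ge\ln Z_t$. Subtracting and summing over $t$,
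$$\sum_t\big(d^t(a)-\langle\sigma^{t+1},d^t\rangle\big)\le\frac1\eta\ln\frac1{p(a|I)}.$$
Since $\langle\sigma^t,r^t\rangle=0$,
$$\langle\sigma^{t+1},f^t\rangle=\langle\sigma^{t+1}-\sigma^t,f^t-b^t\rangle+\langle\sigma^{t+1},b^t\rangle-\langle\sigma^t,b^{t-1}\rangle.$$
The first term is at most $\chi^t(I)$, and the others telescope. Thus $\sum_t\langle\sigma^{t+1},d^t\rangle\le2\epsilon+\sum_tc^t(I)$. Also $\sum_tf^t=F^T\ge R^T-2\epsilon$. Together these give
$$R^T(Ia)\le\frac1\eta\ln\frac1{p(a|I)}+4\epsilon+\sum_t\big(c^t(I)-c^t[Ia]\big).$$
Weight by $q^s(Ia)$ and sum. By (1), (2) and (3),
$$\mathrm{Reg}^T\le\frac{\ln V}\eta+4\epsilon K+X.\tag{8}$$

*Each update is small.* Unrolling the definition of $c^t$,
$$q^{t+1}(x)\,c^t[x]=\sum_{J\text{ below }x}q^{t+1}(J)\,\chi^t(J).\tag{9}$$
We claim that $0\le c^t[x]\le D$, by induction from the leaves. If this holds at all sequences strictly below $x$, the update at each $J$ below $x$ is a $2\eta D$-tilt. Then $\chi^t(J)\le2\eta D^2$ by (7), and (9) gives $c^t[x]\le2\eta D^2K\le D$.

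Every update is therefore a $2\eta D$-tilt. Let $\sigma_\lambda$ be the path from $\sigma^t$ to $\sigma^{t+1}$. Since $e^{4\eta DH}\le2$,
$$q^{t+1}(I)\,\sigma_\lambda(a|I)\le2\min\{q^t(Ia),q^{t+1}(Ia)\}.\tag{10}$$

*The total charge.* At a fixed $I$, abbreviate $f=f^t(Ia)$, $r=r^t(Ia)$ and $c=c^t[Ia]$. By (4), Cauchy–Schwarz and (7),
$$\begin{aligned}\chi^t(I)&\le\eta\int_0^1\mathbb E_\lambda\big[(|f-\mathbb E_\lambda f|+|c-\mathbb E_\lambda c|)(|f|+2\epsilon)\big]\,d\lambda\\&\le\eta\int_0^1\mathbb E_\lambda\big[f^2+4\epsilon|f|+2Dc\big]\,d\lambda\\&\le\eta\int_0^1\mathbb E_\lambda\big[r^2+8\epsilon|f|+2Dc\big]\,d\lambda.\end{aligned}$$
Weight by $q^{t+1}(I)$ and sum over $I$. By (9), the left side becomes $c^t[\emptyset]$, and $\sum_{Ia}q^{t+1}(Ia)c^t[Ia]\le Hc^t[\emptyset]$. Using (10), Lemma 1 and $H\le K$,
$$c^t[\emptyset]\le\frac\eta2+16\eta\epsilon\langle q^t,|f^t|\rangle+4\eta DK\,c^t[\emptyset].\tag{11}$$
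By (6), Lemma 1 and summation by parts,
$$\sum_t\langle q^t,|f^t|\rangle\le T\sqrt S+2\epsilon\sum_t\|q^{t+1}-q^t\|_1.$$

To bound the last sum, change $\sigma^t$ into $\sigma^{t+1}$ one information set at a time, parents first. The change at $I$ moves the vector of sequence reaches by at most $Kq^{t+1}(I)\|\sigma^{t+1}(\cdot|I)-\sigma^t(\cdot|I)\|_1$ in $\ell_1$ norm. Hence
$$2\epsilon\|q^{t+1}-q^t\|_1\le K\sum_Iq^{t+1}(I)\chi^t(I)=Kc^t[\emptyset].$$
Summing (11) over $t$ and using $16\epsilon\le4D$ now gives
$$X\le\eta T\big(\tfrac12+16\epsilon\sqrt S\big)+8\eta DKX.$$
Since $8\eta DK\le\frac12$, we get $X\le\eta T(1+32\epsilon\sqrt S)$. Substitute this and the value of $\eta$ into (8), and use $4\epsilon K\le2DK\ln V$. $\square$

### Proof of Theorem 2

We show by induction that $\sum_ap(a|I)e^{\eta_tG^t(Ia)}\le1$ at every $I$. First, $\sum_ap(a|I)e^{\eta_tG^{t-1}(Ia)}\le1$. This is trivial for $t=1$. For $t>1$ it follows from the induction hypothesis and Jensen's inequality, as $\eta_t\le\eta_{t-1}$.

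The distribution $\mu\propto p\,e^{\eta_tG^{t-1}}$ is an $\eta_t\epsilon_t$-tilt of $\sigma^t(\cdot|I)$. The definition of $\hat v^t(I)$ then gives $\sum_a\mu(a)e^{\eta_tg^t(Ia)}\le1$. Multiplying the two inequalities completes the induction.

It follows that $G^T(Ia)\le\eta_T^{-1}\ln(1/p(a|I))$. By (1) with $z=\hat v^t$, and then (2), every pure $s$ satisfies
$$\sum_t\big(u^t(s)-\hat v^t(\emptyset)\big)=\sum_{Ia}q^s(Ia)G^T(Ia)\le\frac{\ln V}{\eta_T}.\tag{12}$$

Let $\mu^t$ be the policy formed by the maximizers in step 3. Draw a pure strategy $s'$ by sampling independently from $\mu^t$ at each information set. Induction from the leaves gives $e^{\eta_t\hat v^t(\emptyset)}=\mathbb E\,e^{\eta_tu^t(s')}$. By Hoeffding's lemma and Lemma 1,
$$\hat v^t(\emptyset)\le u^t(\mu^t)+\frac{\eta_t}8\le u^t(\sigma^t)+\eta_t\gamma_t.\tag{13}$$
Inequalities (12) and (13) prove the general regret bound. The particular one follows from $\sum_t\gamma_t/\sqrt{\sum_{k\le t}\gamma_k}\le2\sqrt{\sum_t\gamma_t}$.

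Finally, the subtree at any information set or sequence is itself a decision problem with payoffs in $[0,1]$ and rank at most $S$. So (13) gives $\hat v^t\le v^t+\eta_t\gamma_t$ everywhere. Taking $\mu=\sigma^t$ in step 3 and applying Jensen's inequality gives $\hat v^t\ge v^t$ by induction. Hence $|g^t-r^t|\le\eta_t\gamma_t$. $\square$

### Proof of Theorem 3

*Payoffs.* By mixing, the opponent can assign any expected payoffs in $[0,1]$ to the leaves of the announced tree. Name the actions $\pm1$, identify $Ia$ with the node it leads to, and let $m^t(I)=\sum_aa\,\sigma^t(a|I)$. Given numbers $\delta^t(I)$, define
$$z^t(\text{root})=0,\qquad z^t(Ia)=z^t(I)+\delta^t(I)\big(a-m^t(I)\big),\tag{14}$$
and pay $\frac12+z^t$ at each leaf. This is legal if $|z^t|\le\frac12$. In the announced tree $v^t=\frac12+z^t$, so the learner earns exactly $\frac12$, and
$$r^t(Ia)=\delta^t(I)\big(a-m^t(I)\big),\qquad\|r^t(I\cdot)\|_2\le2|\delta^t(I)|.$$
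In the other trees the immediate regrets vanish.

*Schedule.* The opponent announces the $W$ trees in turn, each for $n$ blocks of $B$ steps. The regressor reports the true cumulative values as of the last completed block. Any leftover steps have constant payoffs and exact estimates. The policies within a block are then determined by the earlier blocks.

Take $B=1+\lfloor\epsilon\sqrt H/2\rfloor$, and let $n$ be the largest odd integer at most $T/(WB)$. Then $B\ge(1+\epsilon\sqrt H)/3$ and $n\ge T/(2WB)\ge2H$. Let $\Delta=1/(24\sqrt H)$, and draw independent fair signs $\xi_k(I)$. During block $k$ of the tree containing $I$, set
$$\delta^t(I)=\Delta\,\xi_k(I)\,\mathbf 1\{|z^t(I)|\le\tfrac14\}.$$
Then $|z^t|\le\frac14+2\Delta\le\frac12$. Even with perturbed targets, $\|g^t(I\cdot)\|_2\le2\Delta+\sqrt{2/H}\le2/\sqrt H$. The Euclidean error is thus at most $2(B-1)/\sqrt H\le\epsilon$.

*The comparator.* Let $s(I)=\operatorname{sign}\sum_{k\le n}\xi_k(I)$. Fix a step $t$ in block $k$ of some tree, and let $I_1,\dots,I_H$ be the path of $s$ in that tree. Put $Y_h=r^t(I_h\,s(I_h))$ and $\alpha_h=\mathbf 1\{|z^t(I_h)|\le\frac14\}$. The regret against $s$ on this step is $\sum_hY_h$, which is the value of $z^t$ at the leaf reached.

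Let $\mathcal F_0$ be generated by the signs of all earlier blocks; it determines $\sigma^t$. Let $\mathcal F_h$ add all signs, from all blocks, on the first $h$ levels of this tree. Then $Y_h$ is $\mathcal F_h$-measurable. The variables $I_h$, $\alpha_h$ and $m^t(I_h)$ are $\mathcal F_{h-1}$-measurable, while $\xi_k(I_h)$ is still a fair sign given $\mathcal F_{h-1}$. This sign affects $s(I_h)$ exactly when the other $n-1$ signs at $I_h$ tie. Therefore
$$\mathbb E[Y_h\mid\mathcal F_{h-1}]=\Delta\alpha_hP_h\ge0,\qquad P_h=\Pr\Big[\sum_{i\ne k}\xi_i(I_h)=0\;\Big|\;\mathcal F_{h-1}\Big].\tag{15}$$

We use two standard binomial estimates. A sum of $j$ fair signs takes any given value with probability at most $1/\sqrt{j+1}$. For even $j>0$, it is zero with probability at least $1/\sqrt{2j}$. Since $I_h$ is independent of the signs on level $h$, the second estimate gives $\mathbb EP_h\ge1/\sqrt{2n}$.

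Now suppose $k\le(n+1)/2$. The first estimate, applied to the $n-k$ later signs, gives $P_h\le\sqrt{2/n}$. The conditional means in (15) then sum to at most $H\Delta\sqrt{2/n}\le\Delta\sqrt H$. Since $|Y_h|\le2\Delta$, the martingale part of $\sum_hY_h$ has $L^2$ norm at most $2\Delta\sqrt H$. So $\sum_hY_h$ has $L^2$ norm at most $3\Delta\sqrt H=\frac18$.

If $\alpha_h=0$, then $z^t$ is constant below $I_h$, and $|\sum_iY_i|>\frac14$. By Chebyshev's inequality, $\Pr[\alpha_h=0]\le\frac14$. Consequently
$$\mathbb EY_h\ge\Delta\Big(\frac1{\sqrt{2n}}-\frac14\sqrt{\frac2n}\Big)=\frac\Delta{\sqrt{8n}}.$$
The remaining blocks contribute nonnegatively by (15). Altogether,
$$\mathbb E\,\mathrm{Reg}^T\ge\frac{WnB}2\cdot\frac{H\Delta}{\sqrt{8n}}\ge\frac{\sqrt{TWHB}}{192}\ge\frac{\sqrt{TWH(1+\epsilon\sqrt H)}}{400}.$$
Some outcome of the signs attains at least this expectation. $\square$

### Proof of Corollary 1

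Let $B=1+\lfloor\epsilon\rfloor$ and $n=\lfloor T/B\rfloor$. Repeat each of the adversary's moves for $B$ steps, and report the regrets as of the last completed block. These estimates are $\epsilon$-accurate because $|r^t|\le1$.

The learner's policies in a block depend only on earlier blocks. Averaging their reach vectors defines an $n$-step learner with exact feedback, whose regret is $1/B$ times the original learner's. With constant payoffs on the leftover steps, the cited theorem gives $\mathrm{Reg}^T\ge c_0B\sqrt{n\ln V}$. $\square$

### Proof of Theorem 4

*(a)* At a fixed $I$, let $\mu^t\propto p\,e^{\eta R^{t-1}}$, which is an $\eta\epsilon$-tilt of $\sigma^t$. The entries of $r^t(I\cdot)$ lie in an interval of length $y^t(I)\le1$ and have mean zero under $\sigma^t$. By (4) and Cauchy–Schwarz, $\langle\mu^t,r^t\rangle\le\eta\epsilon y^t(I)/2$.

By Hoeffding's lemma, the potential $\eta^{-1}\ln\sum_ap(a|I)e^{\eta R^t(Ia)}$ grows on step $t$ by at most $\langle\mu^t,r^t\rangle+\eta y^t(I)/8$. Thus
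$$R^T(Ia)\le\frac1\eta\ln\frac1{p(a|I)}+\frac{\eta(1+4\epsilon)}8\sum_ty^t(I).$$
The sum $\sum_Iq^s(I)y^t(I)$ is the expected number of decisions made by $s$, so it is at most $H$. Equations (2) and (3) give $\mathrm{Reg}^T\le\eta^{-1}\ln V+\eta TH(1+4\epsilon)/8$, which is the claim.

*(b)* Use the payoffs (14) and the schedule from the proof of Theorem 3, now with $B=1+\lfloor\epsilon\rfloor$ and $n=\lfloor T/(WB)\rfloor\ge H^2$. A link learner's policy is constant within each block. Let $\Delta=\frac1{16}$ and $\beta=1/(4\sqrt n)$. In each tree, draw in advance a uniformly random path $I_1,\dots,I_H$, with actions $s_1,\dots,s_H$.

At the start of a block, put $\ell_h=1-s_hm(I_h)\in[0,2]$ and choose signs $\zeta_h$ in three stages.

1. Choose them greedily so that all partial sums of $\zeta_h\ell_h$ lie in $[-2,2]$.
2. Multiply them all by one fresh fair sign.
3. With probability $H\beta\le1$, overwrite one uniformly chosen sign with $+1$.

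The partial sums now lie in $[-6,6]$. Set $\delta(I_h)=\Delta\zeta_hs_h$, and $\delta=0$ off the path. The increments of $z$ along the path are $\Delta\zeta_h\ell_h$, so $|z|\le8\Delta=\frac12$ everywhere. The Euclidean error is at most $2\Delta(B-1)\le\epsilon$.

Given the path and the past, $\zeta_h$ has mean $\beta$. Level $h$ therefore contributes $\Delta\beta\,\mathbb E\ell_h$ per step to the expected regret against the path. It also follows that, given the path, the signs $\zeta_hs_h$ are independent across blocks, with mean $\beta s_h$.

The value $m(I_h)$ depends only on $I_h$ and on the earlier signs $\zeta_hs_h$ at that level. Given $I_h$, the action $s_h$ is a fair sign. The relative entropy between the laws of those earlier signs under $s_h=1$ and $s_h=-1$ is at most
$$n\beta\ln\frac{1+\beta}{1-\beta}\le4n\beta^2=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence $\mathbb E[s_hm(I_h)]\le\frac12$ and $\mathbb E\ell_h\ge\frac12$. Using $n\ge T/(2WB)$ and $B\ge(1+\epsilon)/2$,
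$$\mathbb E\,\mathrm{Reg}^T\ge\frac{WnBH\Delta\beta}2=\frac{WBH\sqrt n}{128}\ge\frac H{256}\sqrt{TW(1+\epsilon)}.$$
Again, some outcome attains at least this expectation. $\square$
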